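# On the Universality of Lifted Entropy in Combinatorial Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning over a set $\mathcal X\subseteq\{0,1\}^d$ with linear losses in $[-1,1]$, where Hedge has regret $\mathcal O(\sqrt{T\log|\mathcal X|})$. Fan, Maiti, Jamieson, Ratliff and Farina proved that this rate is always nearly optimal. They conjectured that negative entropy becomes a near-optimal regularizer once $\mathcal X$ is lifted to a 0/1 set of dimension $\mathrm{poly}(d)$, and proposed running Online Mirror Descent (OMD) on the lifted set. We show that the truth of the conjecture depends on the update rule.

For OMD, it is false. We give an explicit set on which Hedge has regret $\mathcal O(\sqrt T\log d)$, while every polynomial lift and every learning rate give regret $\widetilde\Omega(d^{1/4}\sqrt T)$. A polynomial gap persists up to dimension $|\mathcal X|^{1-\delta}$ for each fixed $\delta>0$, although dimension $|\mathcal X|$ always suffices. The conjecture also fails for the cuts of a complete graph.

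For Follow-the-Regularized-Leader (FTRL), it is true. Every $\mathcal X$ has a polynomial lift on which FTRL with negative entropy matches the bound of Hedge up to a constant.

## 1 Introduction

Hedge [11] is mirror descent with negative entropy, in a space with one coordinate per action. On a combinatorial set $\mathcal X\subseteq\{0,1\}^d$, such as a family of paths, matchings or cuts, its regret is $\mathcal O(\sqrt{T\log|\mathcal X|})$. Fan et al. [8] showed that no algorithm improves on this by more than $\mathcal O(\sqrt{\log d})$, for any $\mathcal X$.

The number of actions can be exponential in $d$, so one would like to use fewer coordinates. For paths in a directed acyclic graph (DAG), Fan et al. obtain regret $\mathcal O(\sqrt{T\log|\mathcal X|\log d})$ by applying negative entropy to the edges of an equivalent, larger graph. They conjecture that a suitable lift works for every combinatorial set [8, Section 7], and they give a template [8, Appendix E]. One maps $\mathcal X$ to an equivalent subset of $\{0,1\}^D$ with $D=\mathrm{poly}(d)$, re-encodes the losses, and runs OMD with negative entropy over the convex hull of the image.

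The template leaves considerable freedom. The new coordinates may be arbitrary Boolean functions of the action, and the lifted polytope may have any number of facets. This leads to our question:

> *Can negative entropy on polynomially many coordinates match Hedge on every combinatorial set?*

### 1.1 Our Contributions

- **Failure of OMD.** Theorem 3.1 refutes the conjecture for the algorithm in the template. On a dual BCH code, every polynomial lift loses a factor $\widetilde\Omega(d^{1/4})$ against Hedge. This is a bound on the actual regret, for every learning rate and every equivalent encoding of the losses.
- **The dimension that OMD needs.** On the same code, coming within a polylogarithmic factor of Hedge requires dimension $|\mathcal X|^{1-o(1)}$, and the exponent $1$ is optimal. On the cuts of $K_n$, polynomial lifts give regret $\widetilde\Omega(n^{3/4}\sqrt T)$, against $\mathcal O(\sqrt{nT})$ for Hedge.
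- **Other separable regularizers.** Theorem 3.2 shows that the standard OMD guarantee cannot be rescued by another coordinatewise regularizer, another starting point, or several lifted copies of each action.
- **Universality of FTRL.** Theorem 4.1 constructs, for every $\mathcal X$, a polynomial lift on which FTRL with negative entropy has regret $\mathcal O(\sqrt{T\log|\mathcal X|})$. The lift can be built in randomized polynomial time from a barycentric spanner of $\mathcal X$.

Together, these results separate OMD from FTRL by a factor $\widetilde\Omega(d^{1/4})$, with the same polytope, regularizer and starting point, and with each algorithm using its best fixed learning rate.

### 1.2 Related Works

**Entropy on combinatorial sets.** Component Hedge [17] applies negative entropy to the coordinates of a combinatorial polytope, and Rahmanian et al. [20] combine it with extended formulations. The closest result to ours is the DAG bound of [8], which uses a graph transformation of Maiti et al. [18]. Soleymani et al. [21] recently proved that dilated entropy is minimax optimal on every treeplex. These guarantees depend on the structure of the decision set.

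**Universal regularizers and separations.** Near-optimal regularizers exist in great generality [22] and can be computed in exponential time [12], but these constructions do not have the form of an entropy. Gupta et al. [14] separate block-norm mirror maps from the Euclidean and entropic ones, in the original coordinates and with standard step sizes. OMD is known to be worse than FTRL under time-varying learning rates [9, 19]. Our learning rates are fixed.

**Techniques.** Extension complexity bounds [10, 24] do not apply directly, because we do not restrict the number of facets. We borrow their use of nonnegative combinations of few functions and apply it to Bregman divergences. Our Fourier estimates follow the use of hypercontractivity in communication complexity [13]. We also use the known ability of projected methods to track moving comparators [16]. The lift in Section 4 combines barycentric spanners [2], the Kautz–Singleton construction [5], subsampling in the style of Valiant and Vazirani [23], and the $\varepsilon$-net argument [15].

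## 2 Preliminaries

Fix $\mathcal X\subseteq\{0,1\}^d$ with $d\ge2$ and $|\mathcal X|\ge2$, and let
$$\mathcal Y=\{y\in\mathbb R^d:|\langle y,x\rangle|\le1\text{ for all }x\in\mathcal X\}.$$
In round $t$ the learner draws an action with mean $\bar x_t\in\mathrm{co}(\mathcal X)$ and then observes $y_t\in\mathcal Y$. For the algorithms below, $\bar x_t$ is determined by $y_1,\dots,y_{t-1}$. Their worst-case expected regret is
$$\rho=\sup_{y_1,\dots,y_T\in\mathcal Y}\ \max_{x\in\mathcal X}\ \sum_{t=1}^T\langle y_t,\bar x_t-x\rangle .$$
Padding with zero losses shows that $\rho$ also bounds the regret on every prefix. Placing random signs on one nonconstant coordinate gives $\rho\ge\sqrt{T/8}$, by Lemma C.3.

**Lifts.** A *lift of dimension $D$* is a map $\Lambda:\mathcal X\to\{0,1\}^D$ together with an affine map $\pi:\mathbb R^D\to\mathbb R^d$ such that $\pi(\Lambda(x))=x$. Its domain is $P=\mathrm{co}(\Lambda(\mathcal X))$. In a *redundant lift*, the domain may be any compact convex set $P$ with $\Lambda(\mathcal X)\subseteq P\subseteq[0,1]^D$ and $\pi(P)=\mathrm{co}(\mathcal X)$. This allows several lifted copies of one action.

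**The two update rules.** Let $\phi(z)=\sum_j(z[j]\ln z[j]-z[j])$, and let $\mathcal D_\phi$ be its Bregman divergence. Both algorithms start at $z_1=\arg\min_P\phi$ and use $\bar x_t=\pi(z_t)$. With learning rate $\eta>0$, their updates are
$$\text{OMD:}\quad z_{t+1}=\arg\min_{z\in P}\ \eta\langle y_t,\pi(z)\rangle+\mathcal D_\phi(z\,\|\,z_t),$$
$$\text{FTRL:}\quad z_{t+1}=\arg\min_{z\in P}\ \eta\sum_{i\le t}\langle y_i,\pi(z)\rangle+\phi(z).$$
The template of [8] also allows $y_t$ to be replaced by any $y'_t\in\mathbb R^D$ such that $\langle y_t',z\rangle-\langle y_t,\pi(z)\rangle$ is constant on $P$. This changes neither update, so our results cover all such encodings.

Coordinates that vanish on all of $P$ are ignored when evaluating $\phi$. All other coordinates of the iterates are positive, since $u\ln u$ has slope $-\infty$ at zero.

**General notation.** We write $[k]=\{1,\dots,k\}$ and $L=\ln(8D)\ge2$, and $\log$ is in base 2. Square roots and logarithms of vectors are coordinatewise. We write $\mathbb E_S$ for the uniform average over $S\subseteq\mathcal X$. We set $\chi(x)=2x-\mathbf 1$ and $\chi_A(x)=\prod_{i\in A}\chi(x)[i]$. The notation $\widetilde\Omega$ hides powers of $\log d$.

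## 3 The Sub-Optimality of OMD on Small Lifts

We use two families of decision sets.

- An *$r$-code* is a linear subspace of $\mathbb F_2^d$, with $2\le 2r\le d$, such that any $2r$ coordinates of a uniform element are independent fair bits. When $d+1$ is a power of two, the dual BCH code is an $r$-code with at most $(d+1)^r$ elements [1].
- The *cut set* consists of the edge indicator vectors of the $2^{n-1}$ cuts of $K_n$, including the empty cut. Here $d=\binom n2$.

**Theorem 3.1.** *Let $T\ge d^3$. For every lift of dimension $D$ and every $\eta>0$, OMD with negative entropy satisfies the following bounds, with absolute implied constants.*

1. *On an $r$-code,*
$$\rho\ge\Omega\left(\Big(\frac{d}{rD^{1/r}}\Big)^{1/4}\frac{\sqrt T}{L^{3/2}\ln d}\right).$$
2. *On the cut set, if $L\le\sqrt n/4$,*
$$\rho\ge\Omega\left(\frac{n^{3/4}\sqrt T}{L^{2}\ln d}\right).$$

Take the dual BCH code with $r=\log(d+1)$. Hedge has regret $\mathcal O(\sqrt T\log d)$, while any lift with $D=\mathrm{poly}(d)$ gives $\rho=\widetilde\Omega(d^{1/4}\sqrt T)$. More generally, $D\le|\mathcal X|^{1-\delta}$ implies $D^{1/r}\le(d+1)^{1-\delta}$, and hence $\rho=\widetilde\Omega(d^{\delta/4}\sqrt T)$. At $D=|\mathcal X|$, the lift with one coordinate per action recovers Hedge. For cuts, the gap remains polynomial up to $D=\exp(n^{1/8-\delta})$.

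### 3.1 A Lower Bound for All Separable Regularizers

We first treat a wider class of algorithms. Let $F(z)=\sum_jf_j(z[j])$, where each $f_j:[0,1]\to\mathbb R$ is convex. Run OMD with $F$ in place of $\phi$, on a redundant lift, from any $z_1\in P$. We assume only that the iterates exist and that $F$ has a finite gradient at each of them. Ties are broken deterministically. Put
$$R=\max_{x\in\mathcal X}\mathcal D_F(\Lambda(x)\,\|\,z_1).$$

**Theorem 3.2.** *Let $T\ge d^3$. Every such algorithm satisfies*
$$\rho+\frac R\eta\ge\Omega\left(\Big(\frac{d}{rD^{1/r}}\Big)^{1/4}\sqrt{\frac TL}\right)\quad\text{on an $r$-code},$$
$$\rho+\frac R\eta\ge\Omega\left(\frac{n^{3/4}\sqrt T}{L}\right)\quad\text{on the cut set, if }L\le\frac{\sqrt n}4.$$

The usual OMD guarantee, including the one in [8, Appendix E], bounds $\rho$ by a penalty of at least $R/\eta$ plus nonnegative terms. Any such guarantee is therefore at least $\frac12(\rho+R/\eta)$.

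The proof uses comparators that differ in loss but are almost indistinguishable in every lifted coordinate. For $j\in[D]$ and $b\in\{0,1\}$, let $S_{j,b}=\{x\in\mathcal X:\Lambda(x)[j]=b\}$.

**Definition 3.3.** A *$(k,a)$-tilt* consists of distributions $\nu$ and $(\nu_s)_{s\in\{\pm1\}^d}$ on $\mathcal X$ such that
$$|\nu_s(S_{j,b})-\nu(S_{j,b})|\le\frac{\nu(S_{j,b})}k\quad\text{for all }s,j,b,$$
and $\mathbb E_s\mathbb E_{x\sim\nu_s}\langle s,x\rangle\ge a$ when $s$ is uniform.

As a function of $x$, the divergence $\mathcal D_F(\Lambda(x)\|z)$ is a nonnegative combination of the indicators of the sets $S_{j,b}$. Switching between the comparators $\nu_s$ thus changes the potential of OMD by a factor $1+\mathcal O(1/k)$, wherever the iterate is. Over $k$ blocks of rounds, the look-ahead points $\bar x_{t+1}$ must then gain nearly as much as a comparator that switches in every block. If consecutive losses are negatively correlated, this gain becomes an actual loss in the next round.

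**Lemma 3.4.** *If $T\ge d^3$ and there is a $(k,a)$-tilt with $k\in[d]$, then $\rho+R/\eta\ge\Omega(a\sqrt{kT/d})$.*

The next lemma produces a tilt for every lift from a Fourier condition on $\mathcal X$.

**Lemma 3.5.** *Suppose that the coordinates of a uniform element of $\mathcal X$ are pairwise independent fair bits. Let $\gamma\in[1/d,1]$ and an integer $k\ge1$ satisfy*
$$\sum_{A\subseteq[d]}\gamma^{|A|}(\mathbb E_{\mathcal X}\chi_A)^2\le3,\qquad\sum_{A\subseteq[d]}\gamma^{|A|}(\mathbb E_S\chi_A-\mathbb E_{\mathcal X}\chi_A)^2\le\frac1{k^2}\tag{1}$$
*for every $S\subseteq\mathcal X$ with $|S|\ge|\mathcal X|/(8D)$. Then every lift of dimension $D$ has a $(k,a)$-tilt with $a=\frac d{32}\sqrt{\gamma/(10L)}$.*

**Lemma 3.6.** *The hypotheses of Lemma 3.5 hold in both of the following cases, provided that $k\ge1$:*

1. *$\mathcal X$ is an $r$-code, $\gamma=1/d$ and $k=\big\lfloor\sqrt{d/(2r(8D)^{1/r})}\big\rfloor$;*
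2. *$\mathcal X$ is the cut set, $\gamma=1/(9n)$ and $k=\lfloor\sqrt n/(4L)\rfloor$.*

The three lemmas are proved in Appendix A.

*Proof of Theorem 3.2.* In both cases $k\le d$. If $k\ge1$, the lemmas give $\rho+R/\eta\ge\Omega(\sqrt{k\gamma dT/L})$, and we substitute the values of $k$ and $\gamma$. The value $k=0$ occurs only for a code with $d/(rD^{1/r})<16$, where $\rho\ge\sqrt{T/8}$ suffices. ∎

### 3.2 Removing the Penalty Term

For negative entropy on an ordinary lift, a large penalty forces large regret. An algorithm with small regret must quickly concentrate on any action that a constant loss favors. The distance it can travel in that time bounds the diameter of the lift.

**Lemma 3.7.** *For OMD as defined in Section 2, on a lift with $P=\mathrm{co}(\Lambda(\mathcal X))$, the inequality $\rho\le T/(4d)$ implies $R/\eta\le16\rho L\ln(5d)$.*

The proof is in Appendix A.

*Proof of Theorem 3.1.* If $\rho>T/(4d)$, then $\rho\ge\sqrt{dT}/4$, which implies both bounds. Otherwise Lemma 3.7 gives $\rho+R/\eta\le\mathcal O(\rho L\ln d)$, and Theorem 3.2 applies. ∎

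## 4 The Universality of FTRL on Polynomial Lifts

The lower bound uses the fact that OMD has a guarantee from every intermediate iterate. FTRL need not have this property, and for FTRL the conjecture holds.

**Theorem 4.1.** *Every $\mathcal X\subseteq\{0,1\}^d$ has a lift of dimension $\mathrm{poly}(d)$ with the following property. For every $T\ge1$, FTRL with negative entropy and a suitable fixed learning rate satisfies*
$$\rho\le\mathcal O\big(\sqrt{T\log|\mathcal X|}\big).$$

If $|\mathcal X|<d$, we use one coordinate per action and obtain Hedge. For the rest of the section we assume $|\mathcal X|\ge d$.

### 4.1 Construction of the Lift

A vector in $\mathcal Y$ may have very large entries, so we first re-encode the actions. The lemmas of this section are proved in Appendix B.

**Lemma 4.2.** *There is a lift $\beta:\mathcal X\to\{0,1\}^m$ with $m=\mathcal O(d^2\log d)$ such that every $y\in\mathcal Y$ has a vector $g\in[-4,4]^m$ satisfying*
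$$\langle y,x-x'\rangle=\langle g,\beta(x)-\beta(x')\rangle\quad\text{for all }x,x'\in\mathcal X.$$

Set $J=\lceil\log|\mathcal X|/\log d\rceil\le d$ and $K=40d^3$. Let $q$ be the least power of two that is at least $100m^2(J+1)Kd$, and put
$$W=qm,\qquad\tau=\frac1{100q^2m^3},\qquad w=W\big(1+\lceil\log(1/\tau)\rceil\big).$$
The lift has two kinds of coordinates.

**Bucket coordinates.** For $u\in\mathbb F_q$, let $h_u(x)=\sum_{i\in[d]}x[i]u^{i-1}\in\mathbb F_q$. Two distinct actions have the same value for fewer than $d$ choices of $u$. For $u,v\in\mathbb F_q$, $i\in[m]$ and $b\in\{0,1\}$, define
$$\Lambda(x)[u,v,i,b]=\mathbf 1\{h_u(x)=v,\ \beta(x)[i]=b\}.$$
Each action has exactly $W$ ones among these $2q^2m$ coordinates. Since $\beta(x)[i]=\sum_v\Lambda(x)[0,v,i,1]$, the action is an affine function of its lift.

**Tag coordinates.** Let $Q\in[4d,8d)$ be a power of two. Draw independent functions $H_1,\dots,H_J:\{0,1\}^d\to\{0,\dots,Q-1\}$, each with uniform and $K$-wise independent values. Let $\mathcal X_0=\mathcal X$ and $\mathcal X_c=\{x\in\mathcal X_{c-1}:H_c(x)\in\{0,1\}\}$. For $c\in[J]$ and $b\in\{0,1\}$, include $w$ copies of the coordinate
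$$\Lambda(x)[c,b]=\mathbf 1\{x\in\mathcal X_c,\ H_c(x)=b\}.$$

The total dimension is $2q^2m+2Jw=\mathrm{poly}(d)$.

**Lemma 4.3.** *With probability at least $0.99$, both of the following hold.*

1. *$|\mathcal X_J|<K$.*
2. *For every $0\le c<J$ and every affine function $\psi$ of $(x,H_1(x),\dots,H_c(x))$, if the set $\{x\in\mathcal X_c:\psi(x)\le0\}$ has at least $K$ elements, then $H_{c+1}$ takes both values $0$ and $1$ on it.*

We fix functions with these properties. Random polynomials of degree less than $K$ over a binary field provide the required independence. Thus, given $J$ and the spanner used in Lemma 4.2, the map $\Lambda$ can be sampled and evaluated in polynomial time. We do not claim that the updates are efficient: for cuts, optimization over $P$ includes Max-Cut.

### 4.2 The Regret Upper Bound

For $\theta\in\mathbb R^d$, let $z(\theta)=\arg\min_{z\in P}\ \langle\theta,\pi(z)\rangle+\phi(z)$.

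The entropy of the tags rewards actions in deeper sets $\mathcal X_c$. If many actions at one depth were in use, a deeper action would beat one of them. As a result, FTRL only visits nearly sparse mixtures.

**Lemma 4.4.** *Let $\theta\in\mathbb R^d$, and let $p$ be any distribution with $z(\theta)=\sum_xp(x)\Lambda(x)$. Then some set $U$ of at most $(J+1)K$ actions has $p(U)\ge1-1/(50m^2)$.*

The buckets separate the actions of a nearly sparse mixture, which yields stability.

**Lemma 4.5.** *Let $\bar x=\pi(z(\theta))$ and $\bar x'=\pi(z(\theta'))$ for arbitrary $\theta,\theta'\in\mathbb R^d$. For every $y\in\mathcal Y$,*
$$\langle y,\bar x-\bar x'\rangle^2\le\frac2W\langle\theta'-\theta,\bar x-\bar x'\rangle .$$

*Proof of Theorem 4.1.* On $P$ we have $\phi\le0$. For each of the $W$ pairs $(u,i)$, the corresponding $2q$ bucket coordinates sum to one, so they contribute at most $1+\ln(2q)$ to $-\phi$. Each tag coordinate contributes at most $1$. Hence
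$$\max_P\phi-\min_P\phi\le W(1+\ln(2q))+2Jw=\mathcal O(WJ\log d)=\mathcal O(W\log|\mathcal X|).\tag{2}$$
Lemma 4.5 with $\theta'-\theta=\eta y_t$ and $y=y_t$ gives $\langle y_t,\bar x_t-\bar x_{t+1}\rangle\le2\eta/W$. By Lemma C.5,
$$\rho\le\frac{\mathcal O(W\log|\mathcal X|)}\eta+\frac{2\eta T}W.$$
Choose $\eta=W\sqrt{\log|\mathcal X|/T}$. ∎

Minimizing out the added coordinates gives a regularizer on the original polytope. It is strongly convex in the norm $\|v\|=\sup_{y\in\mathcal Y}\langle y,v\rangle$ used in [8].

**Corollary 4.6.** *On $\mathrm{co}(\mathcal X)$, the function $\varphi(\bar x)=\frac1W\min\{\phi(z):z\in P,\ \pi(z)=\bar x\}$ has range $\mathcal O(\log|\mathcal X|)$ and is $\frac12$-strongly convex with respect to $\|\cdot\|$.*

*Proof.* The range bound is (2), and $\varphi$ is closed and convex. If $v\in\partial\varphi(\bar x)$, then $\bar x=\pi(z(-Wv))$. Lemma 4.5 therefore gives $\langle v-v',\bar x-\bar x'\rangle\ge\frac12\|\bar x-\bar x'\|^2$ for $v'\in\partial\varphi(\bar x')$. Integrating along segments proves strong convexity on the relative interior, and closedness extends it to the boundary. ∎

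## 5 Conclusion and Future Works

Negative entropy on polynomially many Boolean coordinates matches Hedge on every combinatorial set when it is used in FTRL. When it is used in OMD on the lifted polytope, as proposed in [8], it can require nearly one coordinate per action.

Two questions remain open. We do not know whether the exponent $1/4$ in Theorem 3.1 can be increased. Also, for redundant lifts and general separable regularizers, we bound $\rho+R/\eta$ rather than $\rho$. This rules out the standard analysis for those algorithms, but it does not rule out small regret obtained by some other mechanism.

## A Deferred Proofs from Section 3

### Proof of Lemma 3.4

**The losses.** Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and let $i_t\in[d]$ satisfy $i_t\equiv t\pmod d$. Define
$$y_0=0,\qquad y_t=\tfrac12(\xi_te_{i_t}-y_{t-1}).$$
By induction, $\|y_t\|_1\le1$ and $\mathbb Ey_t=0$. In particular, $y_t\in\mathcal Y$.

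Given $\xi_1,\dots,\xi_t$, the point $\bar x_{t+1}$ is fixed and $y_{t+1}$ has mean $-y_t/2$. Hence, for $0\le\ell\le T-1$,
$$A_\ell:=-\mathbb E\sum_{t=1}^{\ell}\langle y_t,\bar x_{t+1}\rangle=2\,\mathbb E\sum_{t=1}^{\ell+1}\langle y_t,\bar x_t\rangle\le2\rho.\tag{3}$$
Here we used that $\mathbb E\langle y_1,\bar x_1\rangle=0$ and that every fixed action has expected loss zero.

**The potential.** For a distribution $\mu$ on $\mathcal X$, write $\bar x(\mu)$ for its mean and put $\Psi(\mu,z)=\mathbb E_{x\sim\mu}\mathcal D_F(\Lambda(x)\|z)$. Separability gives
$$\Psi(\mu,z)=\sum_{j,b}\mu(S_{j,b})\,\mathcal D_{f_j}(b\,\|\,z[j]).$$
All these divergences are nonnegative. So, for every $s$ and every possible iterate $z$,
$$(1-1/k)\Psi(\nu,z)\le\Psi(\nu_s,z)\le(1+1/k)\Psi(\nu,z).\tag{4}$$
By Lemma C.1, the following holds on every sample path, simultaneously for all $\mu$:
$$\Psi(\mu,z_{t+1})\le\Psi(\mu,z_t)+\eta\langle y_t,\bar x(\mu)-\bar x_{t+1}\rangle.\tag{5}$$

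Let $\kappa$ be the largest odd integer not exceeding $(T-1)/(kd)$. This ratio is at least $1$, so $\kappa\ge(T-1)/(3kd)\ge T/(6kd)$. For $0\le b\le k$, put $\ell_b=b\kappa d$ and $M_b=\mathbb E\Psi(\nu,z_{\ell_b+1})$. Then $M_0\le R$. Summing (5) with $\mu=\nu$ and using (3) gives
$$0\le M_b\le R+2\eta\rho.\tag{6}$$

**One block.** Fix $b\in[k]$. In this paragraph, sums over $t$ range over $\ell_{b-1}<t\le\ell_b$. Let $G=\sum_t\xi_te_{i_t}$ and $s=-\mathrm{sign}(G)$.

The coordinates of $G$ are independent sums of $\kappa$ signs, and $\kappa$ is odd. Thus $s$ is uniform and independent of $(|G[i]|)_{i\in[d]}$. By Definition 3.3 and Lemma C.3,
$$\mathbb E\langle G,\bar x(\nu_s)\rangle=-\mathbb E|G[1]|\cdot\mathbb E\langle s,\bar x(\nu_s)\rangle\le-a\sqrt{\kappa/2}.$$
Summing $\xi_te_{i_t}=2y_t+y_{t-1}$ gives $3\sum_ty_t=G+y_{\ell_b}-y_{\ell_{b-1}}$. Therefore
$$\mathbb E\sum_t\langle y_t,\bar x(\nu_s)\rangle\le-\Gamma,\qquad\Gamma:=\frac{a\sqrt{\kappa/2}-2}3 .$$
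Sum (5) over the block with $\mu=\nu_s$, apply (4) at both ends, and take expectations:
$$(1-1/k)M_b\le(1+1/k)M_{b-1}-\eta\Gamma+\eta(A_{\ell_b}-A_{\ell_{b-1}}).$$

**All blocks.** Summing over $b$ and using (3) and (6),
$$\eta k\Gamma\le M_0+\eta A_{\ell_k}+\frac1k\sum_{b=1}^k(M_b+M_{b-1})\le3(R+2\eta\rho).$$
It follows that $a\sqrt{kT/(12d)}\le9R/\eta+18\rho+2k$. Finally, $k\le d\le\sqrt T\le\sqrt8\,\rho$. ∎

### Proof of Lemma 3.5

Pairwise independence implies that $\mathcal X$ has affine dimension $d$, so $D\ge d$.

**Removing small sets.** Start with $\mathcal X'=\mathcal X$. While some $S_{j,b}\cap\mathcal X'$ is nonempty and has fewer than $|\mathcal X|/(8D)$ elements, delete those elements from $\mathcal X'$. Each of the $2D$ sets is deleted at most once, so in the end $|\mathcal X'|\ge\frac34|\mathcal X|$.

Let $\nu$ be uniform on $\mathcal X'$, and let $\bar\chi=\mathbb E_{\mathcal X'}\chi$. Since $\mathbb E_{\mathcal X}\chi=0$, we have $\|\bar\chi\|_\infty\le1/3$. Let $\mathcal S$ consist of $\mathcal X'$ and the nonempty sets $S_{j,b}\cap\mathcal X'$. Condition (1) applies to every member of $\mathcal S$.

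**Defining the tilt.** Put $p=10L$ and $\epsilon=\sqrt{\gamma/p}$, and define
$$\omega_s(x)=\prod_{i=1}^d\big(1+\epsilon s[i]\chi(x)[i]\big),\qquad Z_S(s)=\mathbb E_S\,\omega_s=\sum_A\epsilon^{|A|}(\mathbb E_S\chi_A)\prod_{i\in A}s[i].$$
Lemma C.4 and (1) give $\|Z_{\mathcal X}\|_p\le\sqrt3$ and $\|Z_S-Z_{\mathcal X}\|_p\le1/k$ for $S\in\mathcal S$. The norms are taken over uniform $s$.

Call $s$ *good* if $Z_{\mathcal X}(s)\le e\sqrt3$ and $|Z_S(s)-Z_{\mathcal X}(s)|\le e/k$ for all $S\in\mathcal S$, and *bad* otherwise. By Markov's inequality,
$$\Pr(s\text{ is bad})\le(2D+2)e^{-p}\le e^{-9L}.$$
For bad $s$, set $\nu_s=\nu$. For good $s$, set
$$\nu_s(x)=\nu(x)\Big(1+\frac{\omega_s(x)-Z_{\mathcal X'}(s)}8\Big).$$
This is a distribution, because $\omega_s\ge0$ and $Z_{\mathcal X'}(s)\le e(\sqrt3+1)<8$. If $s$ is good and $S=S_{j,b}\cap\mathcal X'$ is nonempty, then
$$\left|\frac{\nu_s(S_{j,b})}{\nu(S_{j,b})}-1\right|=\frac{|Z_S(s)-Z_{\mathcal X'}(s)|}8\le\frac{2e}{8k}\le\frac1k.$$
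If $S$ is empty, both measures vanish on $S_{j,b}$. This proves the first requirement of Definition 3.3.

**The gain.** Let $\Pr^*$ be the joint law $\nu(x)2^{-d}\omega_s(x)$. Under this law, $x\sim\nu$ and $\mathbb E^*[s\mid x]=\epsilon\chi(x)$. Put $V=\langle s,\chi(x)-\bar\chi\rangle$. Substituting $x=(\chi(x)+\mathbf 1)/2$ and the definition of $\nu_s$ gives
$$\mathbb E_s\mathbb E_{x\sim\nu_s}\langle s,x\rangle=\tfrac1{16}\,\mathbb E^*\big[V\,\mathbf 1\{s\text{ is good}\}\big].$$
We have $\mathbb E^*V=\epsilon(d-\|\bar\chi\|_2^2)\ge\frac89\epsilon d$ and $|V|\le2d$. By Cauchy–Schwarz,
$$\Pr{}^*(s\text{ is bad})\le\|Z_{\mathcal X'}\|_2\sqrt{\Pr(s\text{ is bad})}\le3e^{-9L/2}.$$
Since $\gamma\ge1/d$ and $d\le e^L/8$, we also have $\epsilon\ge(10Ld)^{-1/2}\ge e^{-L}$. The bad signs therefore contribute at most $6de^{-9L/2}\le\epsilon d/3$ to $\mathbb E^*V$. The gain is at least $\frac1{16}(\frac89-\frac13)\epsilon d\ge\epsilon d/32$. ∎

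### Proof of Lemma 3.6

Both sets are linear codes with pairwise independent fair coordinates. On a linear code, each $\chi_A$ is either constant or has mean zero.

**Codes.** The first sum in (1) is at most $(1+1/d)^d\le3$.

For the second, put $B=r(8D)^{1/r}$. By $2r$-wise independence, every $v\in\mathbb R^d$ satisfies
$$\mathbb E_{\mathcal X}\langle v,\chi\rangle^{2r}\le(2r-1)!!\,\|v\|_2^{2r}\le r^r\|v\|_2^{2r}.$$
Jensen's inequality and $|S|\ge|\mathcal X|/(8D)$ then give
$$\mathbb E_S\langle v,\chi\rangle^2\le B\|v\|_2^2.\tag{7}$$
Taking $v=\mathbb E_S\chi$ shows that $\|\mathbb E_S\chi\|_2^2\le B$.

Draw $x,x'$ independently and uniformly from $S$, and let $U=\langle\chi(x),\chi(x')\rangle/d\in[-1,1]$. Then $\mathbb EU\le B/d$, and (7) with $v=\chi(x')$ gives $\mathbb EU^2\le B/d$. The second sum in (1) is at most
$$\sum_{A\ne\emptyset}d^{-|A|}(\mathbb E_S\chi_A)^2=\mathbb E\prod_i\Big(1+\frac{\chi(x)[i]\chi(x')[i]}d\Big)-1\le\mathbb Ee^U-1\le\mathbb E[U+U^2]\le\frac{2B}d\le\frac1{k^2}.$$

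**Cuts.** Since $k\ge1$, we have $n\ge16L^2\ge64$, and so $\gamma d=(n-1)/18\ge1$.

Represent a cut by $\sigma\in\{\pm1\}^n$, and identify $S$ with its preimage, which has density at least $e^{-L}$. Write $\sigma_V=\prod_{i\in V}\sigma[i]$. If $\partial A$ is the set of odd-degree vertices of the edge set $A$, then $\chi_A=(-1)^{|A|}\sigma_{\partial A}$. With $\lambda_V=\sum_{A:\partial A=V}\gamma^{|A|}$, the two sums in (1) are
$$\lambda_\emptyset\qquad\text{and}\qquad\sum_{V\ne\emptyset}\lambda_V(\mathbb E_S\sigma_V)^2.$$

An edge set with no odd-degree vertices is a disjoint union of cycles. Hence
$$\lambda_\emptyset\le\prod_{\text{cycles }C}(1+\gamma^{|C|})\le\exp\Big(\sum_{\ell\ge3}(n\gamma)^\ell\Big)\le2.$$
If $|V|$ is odd, then $\lambda_V=0$. If $|V|=2j$, every $A$ with $\partial A=V$ decomposes into $j$ edge-disjoint paths that pair up $V$ and an edge set with no odd-degree vertices. There are $(2j-1)!!\le j^j$ pairings. The paths between two fixed vertices have total weight at most $\sum_{\ell\ge1}n^{\ell-1}\gamma^\ell=1/(8n)$. Therefore
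$$\lambda_V\le2\Big(\frac j{8n}\Big)^j.$$

Next, let $f=\sum_{|V|=2j}(\mathbb E_S\sigma_V)\sigma_V$ and $N_j=\sum_{|V|=2j}(\mathbb E_S\sigma_V)^2$. For $p\ge2$, Hölder's inequality and Lemma C.4 give
$$N_j=\mathbb E_Sf\le e^{L/p}\|f\|_p\le e^{L/p}(p-1)^j\sqrt{N_j}.$$
Choosing $p=1+\max\{1,L/j\}$ yields $N_j\le(e\max\{1,L/j\})^{2j}$. Since $e^2\le8$ and $j\le n/2$, the second sum in (1) is at most
$$2\sum_{1\le j\le n/2}\Big(\frac jn\Big)^j\max\Big\{1,\frac Lj\Big\}^{2j}\le2\sum_{j\ge1}\left[\Big(\frac{L^2}n\Big)^j+\frac{j\,2^{1-j}}n\right]\le\frac{4L^2+8}n\le\frac1{k^2}.\qquad∎$$

### Proof of Lemma 3.7

Let $\Delta\ge1$ be the Hamming diameter of $\Lambda(\mathcal X)$. We show that $R\le\Delta L$ and $\Delta\le16\eta\rho\ln(5d)$.

**Bounding $R$.** Fix $x\in\mathcal X$. First-order optimality of $z_1$ gives $\mathcal D_\phi(\Lambda(x)\|z_1)\le\phi(\Lambda(x))-\phi(z_1)$. Coordinates with $\Lambda(x)[j]=1$ contribute at most zero to this difference, since $u\ln u-u$ is minimized at $u=1$.

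On the other coordinates, $z_1$ has total mass at most $\Delta$, because it is a mixture of lifted actions. By concavity, and because $h\ln(eD/h)$ increases on $(0,D]$, these coordinates contribute
$$\sum_{j:\Lambda(x)[j]=0}z_1[j]\ln\frac e{z_1[j]}\le\Delta\ln\frac{eD}\Delta\le\Delta L.$$

**Bounding $\Delta$.** Fix $x\in\mathcal X$ and run OMD on the constant loss $y=(\mathbf 1-2x)/d\in\mathcal Y$. Let
$$\delta_t=\langle y,\bar x_t-x\rangle=\|\bar x_t-x\|_1/d\in[0,1].$$
Then $\sum_{t\le T}\delta_t\le\rho$. Test the first-order condition for $z_{t+1}$ at the point $z_t$, and apply Lemma C.2:
$$4\|\sqrt{z_{t+1}}-\sqrt{z_t}\|_2^2\le\langle\ln z_{t+1}-\ln z_t,\,z_{t+1}-z_t\rangle\le\eta(\delta_t-\delta_{t+1}).$$
Thus $\delta_t$ is nonincreasing. At time $\ell=\lceil4d\rho\rceil\le T$ we get $\delta_\ell\le\rho/\ell\le1/(4d)$. Every other action is at Hamming distance at least one from $x$. So any representation of $z_\ell$ as a mixture of lifted actions puts weight at least $3/4$ on $\Lambda(x)$.

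Summation by parts gives $\sum_{t<\ell}(t+\rho)(\delta_t-\delta_{t+1})\le2\rho$. Also, $\sum_{t<\ell}1/(t+\rho)\le\ln(1+4d)$. By the triangle inequality and Cauchy–Schwarz,
$$\|\sqrt{z_\ell}-\sqrt{z_1}\|_2\le\frac12\sum_{t<\ell}\sqrt{\eta(\delta_t-\delta_{t+1})}\le\frac12\sqrt{2\eta\rho\ln(5d)}.$$

Apply this to two actions whose lifts differ in $\Delta$ coordinates, and let $z,z'$ be the two resulting points. In each of those coordinates, one point is at least $3/4$ and the other is at most $1/4$. Since $(\sqrt{3/4}-\sqrt{1/4})^2\ge1/8$,
$$\Delta/8\le\|\sqrt z-\sqrt{z'}\|_2^2\le2\eta\rho\ln(5d).\qquad∎$$

## B Deferred Proofs from Section 4

### Proof of Lemma 4.2

Choose a basis $b_1,\dots,b_{d'}\in\mathcal X$ of $\mathrm{span}(\mathcal X)$ such that every $x\in\mathcal X$ equals $\sum_i\alpha_i(x)b_i$ with $|\alpha_i(x)|\le2$. This is an approximate barycentric spanner [2]. A basis of maximum volume has this property, by Cramer's rule.

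Let $\Theta\le d!$ be the absolute value of a nonzero $d'\times d'$ minor of the basis matrix. Again by Cramer's rule, $\Theta(\alpha_i(x)+2)$ is an integer in $[0,4\Theta]$. Let $\beta(x)[i,\ell]$, for $0\le\ell\le\lfloor\log(4\Theta)\rfloor$, be its binary digits. There are $m=\mathcal O(d^2\log d)$ digits in total, and
$$x=-2\sum_ib_i+\sum_{i,\ell}\frac{2^\ell}\Theta\,\beta(x)[i,\ell]\,b_i .$$
Thus $\beta$ is a lift, and we may take $g[i,\ell]=2^\ell\langle y,b_i\rangle/\Theta\in[-4,4]$. ∎

### Proof of Lemma 4.3

We have $\mathbb E|\mathcal X_J|=|\mathcal X|(2/Q)^J\le1$. So the first property fails with probability at most $1/K$.

Fix $c<J$ and condition on $H_1,\dots,H_c$. Halfspaces in $\mathbb R^{d+c}$ have VC dimension $d+c+1\le2d$. By the Sauer–Shelah lemma [6], a class of VC dimension $v$ cuts at most $(N+1)^v$ subsets out of $N$ points. Hence there are at most $(2^d+1)^{2d}\le2^{4d^2}$ sets to consider.

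Fix $K$ elements in each set that has at least $K$. For either $b\in\{0,1\}$, the probability that $H_{c+1}$ avoids $b$ on those elements is $(1-1/Q)^K\le e^{-5d^2}$. The total failure probability is at most
$$1/K+2d\cdot2^{4d^2}e^{-5d^2}<0.01.\qquad∎$$

### Proof of Lemma 4.4

Write $z=z(\theta)$. By first-order optimality, $z$ minimizes over $P$ the linearization of the objective at $z$. Hence every $x$ with $p(x)>0$ minimizes, over $\mathcal X$, the score
$$\mathrm{sc}(x)=\langle\theta,x\rangle+\sum_{j:\Lambda(x)[j]=1}\ln z[j].$$
Every logarithm in this sum is nonpositive.

Let $U$ be the set of $x$ with $p(x)>0$ such that $z[j]\ge\tau$ on all $W$ bucket coordinates where $\Lambda(x)[j]=1$. The actions that use a coordinate $j$ have total mass $z[j]$. A union bound over the bucket coordinates gives
$$1-p(U)\le2q^2m\tau=\frac1{50m^2}.$$

Since $|\mathcal X_J|<K$, it remains to show that $U_c=U\cap(\mathcal X_c\setminus\mathcal X_{c+1})$ has fewer than $K$ elements for each $0\le c<J$. Suppose not. On $\mathcal X_c$, define
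$$\psi(x)=\langle\theta,x\rangle+w\sum_{i=1}^c\ln z[i,H_i(x)].$$
For $i\le c$, the function $H_i$ takes only the values $0$ and $1$ on $\mathcal X_c$. So $\psi$ agrees there with an affine function of $(x,H_1(x),\dots,H_c(x))$.

Let $x$ maximize $\psi$ over $U_c$. The set $\{x'\in\mathcal X_c:\psi(x')\le\psi(x)\}$ contains $U_c$, so it has at least $K$ elements. Since $z[c+1,0]+z[c+1,1]\le1$, some $b$ has $z[c+1,b]\le1/2$. By Lemma 4.3, the set contains an action $x'$ with $H_{c+1}(x')=b$. Dropping nonpositive terms from its score gives
$$\mathrm{sc}(x')\le\psi(x')+w\ln z[c+1,b]\le\psi(x)-w\ln2.$$
On the other hand, $x$ belongs to $U$ and has no tags beyond depth $c$, so
$$\mathrm{sc}(x)\ge\psi(x)-W\ln(1/\tau).$$
By construction, $w\ln2>W\ln(1/\tau)$. Thus $\mathrm{sc}(x')<\mathrm{sc}(x)$, a contradiction. ∎

### Proof of Lemma 4.5

Write $z=z(\theta)$ and $z'=z(\theta')$, and represent them by distributions $p$ and $p'$. Let $U$ be the union of the two sets given by Lemma 4.4. Then $|U|\le2(J+1)K$, and $U$ has mass at least $1-1/(50m^2)$ under both distributions.

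**An equivalent loss.** For each $(u,v)\in\mathbb F_q^2$, choose a representative $x_{u,v}\in U$ with $h_u(x_{u,v})=v$ if one exists. Otherwise let $x_{u,v}\in\mathcal X$ be arbitrary. Let $g$ be the vector that Lemma 4.2 assigns to $y$. Define $\lambda\in\mathbb R^D$ to be zero on the tag coordinates, and set
$$\lambda[u,v,i,b]=\frac1q\left(\frac{\langle y,x_{u,v}\rangle}m+g[i]\big(b-\beta(x_{u,v})[i]\big)\right).$$
For every $x\in\mathcal X$, writing $x_u=x_{u,h_u(x)}$,
$$\langle\lambda,\Lambda(x)\rangle=\frac1q\sum_u\Big(\langle y,x_u\rangle+\langle g,\beta(x)-\beta(x_u)\rangle\Big)=\langle y,x\rangle.$$
Consequently, $\langle y,\bar x-\bar x'\rangle=\langle\lambda,z-z'\rangle$.

**Its local norm.** Fix $x$ and $u$, and consider the $m$ bucket coordinates with first index $u$ where $\Lambda(x)$ equals one. On these coordinates, $|\lambda[j]|\le1/(qm)$ if $x_u=x$, and $|\lambda[j]|\le5/q$ in all cases. With $x\sim p$ and $u$ independent and uniform,
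$$\sum_jz[j]\lambda[j]^2\le\frac1q\Big(\frac1m+25m\Pr(x_u\ne x)\Big).$$
If $x\in U$ and $x_u\ne x$, then $x$ collides under $h_u$ with another member of $U$. This happens for at most $|U|d$ values of $u$. Therefore
$$\Pr(x_u\ne x)\le\frac1{50m^2}+\frac{2(J+1)Kd}q\le\frac1{25m^2},$$
and $\sum_jz[j]\lambda[j]^2\le2/W$. The same bound holds for $z'$.

**Conclusion.** By Cauchy–Schwarz and Lemma C.2,
$$\langle\lambda,z-z'\rangle^2\le\|\sqrt z-\sqrt{z'}\|_2^2\cdot2\sum_j(z[j]+z'[j])\lambda[j]^2\le\frac2W\langle\ln z-\ln z',\,z-z'\rangle.$$
Adding the first-order conditions for $z$ and $z'$ bounds the last inner product by $\langle\theta'-\theta,\bar x-\bar x'\rangle$. ∎

## C Auxiliary Lemmas

**Lemma C.1.** *The OMD iterates with regularizer $F$ satisfy, for every $u\in P$,*
$$\mathcal D_F(u\|z_{t+1})\le\mathcal D_F(u\|z_t)+\eta\langle y_t,\pi(u)-\bar x_{t+1}\rangle.$$

*Proof.* First-order optimality gives
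$$\eta\langle y_t,\pi(u)-\bar x_{t+1}\rangle+\langle\nabla F(z_{t+1})-\nabla F(z_t),u-z_{t+1}\rangle\ge0.$$
The second term equals $\mathcal D_F(u\|z_t)-\mathcal D_F(u\|z_{t+1})-\mathcal D_F(z_{t+1}\|z_t)$, and the last divergence is nonnegative. ∎

**Lemma C.2.** *For $u,v>0$, we have $(u-v)(\ln u-\ln v)\ge4(\sqrt u-\sqrt v)^2$.*

*Proof.* Apply Cauchy–Schwarz to $\int_v^u1\cdot t^{-1/2}\,dt$. ∎

**Lemma C.3 (Khintchine inequality [4]).** *For independent uniform signs, $\mathbb E|\xi_1+\dots+\xi_\kappa|\ge\sqrt{\kappa/2}$.*

**Lemma C.4 (Hypercontractivity [3]).** *Let $f(s)=\sum_Ac_A\prod_{i\in A}s[i]$, where $s$ is a uniform sign vector. For $p\ge2$,*
$$\|f\|_p^2\le\sum_A(p-1)^{|A|}c_A^2.$$

**Lemma C.5 (FTRL bound [7, Lemma 2.3]).** *The FTRL iterates satisfy, for every $x\in\mathcal X$,*
$$\sum_{t=1}^T\langle y_t,\bar x_t-x\rangle\le\frac{\max_P\phi-\min_P\phi}\eta+\sum_{t=1}^T\langle y_t,\bar x_t-\bar x_{t+1}\rangle.$$
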